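\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Adv}{Adv}
\newcommand{\mA}{\mathbf{A}}\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}\newcommand{\mD}{\mathbf{D}}
\newcommand{\mE}{\mathbf{E}}\newcommand{\mF}{\mathbf{F}}
\newcommand{\mG}{\mathbf{G}}\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}\newcommand{\mJ}{\mathbf{J}}
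\newcommand{\mK}{\mathbf{K}}\newcommand{\mM}{\mathbf{M}}
\newcommand{\mN}{\mathbf{N}}\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mS}{\mathbf{S}}\newcommand{\mT}{\mathbf{T}}
\newcommand{\mU}{\mathbf{U}}\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}\newcommand{\mSigma}{\mathbf{\Sigma}}
\newcommand{\mPi}{\mathbf{\Pi}}\newcommand{\mXi}{\mathbf{\Xi}}
\newcommand{\cN}{\mathcal{N}}\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{\bf Tensor Canonical Correlation Analysis under Arbitrary Covariance with Global and Computational Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor canonical correlation analysis (TCCA) is meant for data with fewer
observations than tensor entries, but its known guarantees are local. We give a
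spectral method that competes with the global optimum of TCCA for Gaussian data
with an arbitrary, unknown covariance. It needs no initial point, separability,
or eigengap. For tensors of order $m$ and side $d$, level $\ell$ of the method
works with matrices of size $d^{O(\ell)}$ and returns linear variates whose
population correlation is within $\epsilon$ of the best rank-one pair. It uses
$O(d^m/(\ell^{m-1}\epsilon^2))$ observations, plus an additive term in which the
condition number $\kappa$ enters only through $\log\log\kappa$. Hence, for
$m\ge2$, any fixed fraction of the number of entries is a sufficient sample size
in polynomial time. A lower bound for polynomial tests of degree $\ell$ matches
the leading term up to a constant. The fitted loadings need not have rank one,
and we show that requiring this makes the problem NP-hard. The proof combines an
operator scaling of a symmetric lift of the data, learned from the undersampled
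observations, with a matrix concentration inequality that avoids the usual
logarithmic loss. The results extend to loadings of higher rank, singular
covariances, and tensor regression.
\end{abstract}

\section{Introduction}

Canonical correlation analysis (CCA) looks for the most correlated pair of
linear combinations of two sets of variables \citep{Hotelling1936}. An
observation that is a tensor of order $m$ and side $d$ has $D=d^m$ entries, and
CCA of the vectorized data breaks down when the sample size $n$ is below $D$.
Two-dimensional CCA \citep{Lee2007} and its extension TCCA \citep{Chen2019}
respond by restricting the loadings to rank-one tensors, which have only about
$md$ parameters.

The restriction makes the problem non-convex. \citet{Chen2019} proved that the
higher-order power method converges to a stationary point. They also proved that
it reaches the optimum, with a finite-sample bound, for matrix data that follow
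a model with Kronecker product covariances and for an initial point close to the
solution. The initial point they recommend is computed by vectorized CCA, which
brings back the requirement $n\gtrsim D$. This leaves open the question that
motivates the method. Can an efficient algorithm use the rank-one structure to
reach the optimal correlation from fewer observations than vectorized CCA needs,
when no model is imposed on the covariance? If so, how much can it save?

In this paper, we answer the question for Gaussian data. The saving is governed
by a single curve,
\[
 n\asymp \frac{d^m}{\ell^{m-1}\epsilon^2}\qquad\text{in time}\qquad d^{O(\ell)},
\]
where $\epsilon$ is the loss in correlation. One algorithm attains this curve for
every covariance. Low-degree tests cannot improve on it even when both marginal
covariances are the identity.

\subsection{Main Contributions}

First, we prove a global, finite-sample guarantee for TCCA without a covariance
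model (Theorem~\ref{thm:main}). The algorithm lifts each observation to a matrix,
reweights its rows, and solves one generalized eigenvalue problem. For fixed
$\alpha,\epsilon>0$ and $m\ge2$, it succeeds in polynomial time with $n=\alpha D$,
even when the condition number is exponential in $d$.

Second, we remove the dependence on conditioning. With $n<D$ the data cannot be
whitened, and the unweighted lift can lose all of its advantage. We show that
weights restoring this advantage exist for every covariance
(Proposition~\ref{prop:exist}) and can be learned from about as many
observations as the final estimator needs (Theorem~\ref{thm:learn}).

Third, we prove a concentration inequality for sums of Gram matrices of a general
Gaussian matrix (Theorem~\ref{thm:conc}). It replaces the logarithm of the
dimension by a ratio of two logarithms. This is what gives polynomial rather than
quasi-polynomial time.

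Finally, we prove matching low-degree lower bounds (Theorem~\ref{thm:lower}) and
show that an efficient algorithm cannot in general return rank-one loadings
(Proposition~\ref{prop:np}).

\subsection{Related Work}

The closest work is \citet{Chen2019}. Alternating algorithms for related tensor
versions of CCA appear in \citet{Min2019} and \citet{Girka2023}. For vector data,
\citet{Gao2019} give sample complexities proportional to the dimension, and
\citet{Du2026} find sharp thresholds when the marginal covariances are spherical.
Efficient algorithms for tensor completion and regression, some of which also
return estimators outside the low-rank class, are known for well-conditioned
designs \citep{Barak2016,Foster2019,Tong2021}. We are not aware of an earlier
efficient method that competes with the best rank-one loadings when $n\ll D$ and
the covariance is arbitrary.

Lifting to symmetric powers is a known device. It underlies symmetric extensions
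\citep{Doherty2004}, the Kikuchi and bosonic methods for tensor PCA
\citep{Wein2019,Hastings2020}, and algorithms for finding rank-one matrices in
generic subspaces without noise \citep{Johnston2023}. \citet{Kothari2025} removed
the logarithm from the trade-off for tensor PCA with independent noise; see also
\citet{Bandeira2026b}. \citet{Hsieh2023} reweight Kikuchi matrices by degrees. Our
weights are a form of operator scaling \citep{Forster2002,Gurvits2004}, and the
contraction used to compute them resembles the one for Lewis weights
\citep{Cohen2015}.

The use of creation and annihilation operators for matrix concentration is due
to \citet{Bandeira2026a}. Our addition is Lemma~\ref{lem:word}, which produces the
ratio of logarithms. The lower bounds use the low-degree method
\citep{Kunisky2019}. The second of them adapts the negative-spike construction of
\citet{Bandeira2020}, in the way \citet{Buhai2024} and \citet{Kelner2024} did for
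sparse regression.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:lifted} develops the
method and states the main theorem. Section~\ref{sec:limits} gives the lower
bounds, and Section~\ref{sec:practical} treats extensions. Proofs are collected
in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Multilinear Algebra and Notation}

Vectors are upper-case letters, matrices are bold, and tensors are calligraphic.
We identify $\cX\in\R^{d_1\times\dots\times d_m}$ and
$\cY\in\R^{d_1'\times\dots\times d_m'}$ with vectors $X\in\R^D$ and $Y\in\R^{D'}$.
Modes of size one are allowed. A vector has rank one if it is of the form
$U_1\otimes\dots\otimes U_m$. We write $d$ for the largest of the $d_j$ and $d_j'$,
$e_s$ for coordinate vectors, $\mE_{ss'}=e_se_{s'}^\top$, and $\|\cdot\|$ for the
Euclidean or operator norm. The letters $C$ and $c$ denote positive constants that
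depend only on $m$.

For an integer $\ell\ge1$, let
\[
 L_x(\ell)=\prod_{j=1}^m\Big(1+\frac{d_j}{\ell}\Big),\qquad
 N_x(\ell)=\ell\,(L_x(\ell)-1)
 =\sum_{\emptyset\ne J\subseteq\{1,\dots,m\}}\ell^{1-|J|}\prod_{j\in J}d_j .
\]
Define $L_y$ and $N_y$ in the same way, and put $N(\ell)=N_x(\ell)+N_y(\ell)$. This
function is nonincreasing, with $N(1)\asymp D+D'$ and $N(d)\asymp d$. If all sides
equal $d$, then $N(\ell)\asymp d^m/\ell^{m-1}$ for $\ell\le d$.

\subsection{Monotone Maps of Positive Matrices}\label{sec:monotone}

The Thompson distance between positive definite matrices is
\[
 \dist(\mA,\mB)=\min\{r\ge0: e^{-r}\mA\preceq\mB\preceq e^r\mA\}.
\]
It is a complete metric \citep{Thompson1963}. A map that preserves $\preceq$ and is
homogeneous of degree $t>0$ is $t$-Lipschitz for it. The map $\mA\mapsto\mA^t$
preserves $\preceq$ for $0<t\le1$.

We also use the trace Jensen inequality. If $\Theta$ is a positive linear map with
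$\Theta(\mI)=\mI$ and $f$ is convex, then
\begin{equation}\label{eq:jensen}
 \tr f(\Theta(\mZ))\le\tr\Theta(f(\mZ)).
\end{equation}
This follows from the scalar inequality in an eigenbasis of $\Theta(\mZ)$.

\subsection{Tensor Canonical Correlation Analysis}

Let $\rho(U,V)=\corr(U^\top X,V^\top Y)$. The population optimum of TCCA is
\[
 \rho_*=\max\{\rho(U,V): U,V\ne0\text{ have rank one}\}.
\]
We observe $n$ independent copies of $(X,Y)$.

\begin{assumption}\label{ass}
The pair $(X,Y)$ is jointly Gaussian with mean zero. The condition numbers of
$\mSigma_{XX}$ and $\mSigma_{YY}$ are at most a known number $\kappa\ge e$.
\end{assumption}

The matrices $\mSigma_{XX}$, $\mSigma_{YY}$ and $\mSigma_{XY}$ are otherwise
unrestricted and unknown. A very crude bound $\kappa$ will do. Singular
covariances are covered in Section~\ref{sec:rank}.

\section{Lifted Canonical Correlation Analysis}\label{sec:lifted}

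\subsection{The Symmetric Lift}

We call a linear map $X\mapsto\mM(X)=\sum_sx_s\mM_s\in\R^{a\times b}$ an
\emph{$L$-lift} if
\[
 \sum_s\mM_s^\top\mM_s=\mI_b,\qquad \sum_s\mM_s\mM_s^\top\preceq L\,\mI_a .
\]
For one mode of size $d_j$, index the columns by multi-indices
$\alpha\in\mathbb{N}^{d_j}$ with $|\alpha|=\ell$ and the rows by those with
$|\alpha|=\ell-1$. Define
\[
 \mM_se_\alpha=\sqrt{\alpha_s/\ell}\;e_{\alpha-e_s},\qquad
 U^{[\ell]}=\sum_{|\alpha|=\ell}\binom{\ell}{\alpha}^{1/2}U^\alpha e_\alpha .
\]
Then $\sum_s\mM_s^\top\mM_s=\mI$, $\sum_s\mM_s\mM_s^\top=\frac{d_j+\ell-1}{\ell}\mI$,
and $\mM_sU^{[\ell]}=u_sU^{[\ell-1]}$. Taking Kronecker products over the modes
gives an $L_x(\ell)$-lift $\mM_x$ of size $a_x\times b_x$, with
\begin{equation}\label{eq:size}
 a_x\le b_x=\prod_j\binom{d_j+\ell-1}{\ell}\le\big(e^mL_x(\ell)\big)^\ell .
\end{equation}
For $U=\bigotimes_jU_j$ and $U^{[\ell]}=\bigotimes_jU_j^{[\ell]}$, it satisfies
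\begin{equation}\label{eq:key}
 \mM_x(X)\,U^{[\ell]}=(U^\top X)\,U^{[\ell-1]} .
\end{equation}
The lift $\mM_y$ is defined likewise.

By \eqref{eq:key}, every rank-one variate appears among the vector-valued variates
$\mM_x(X)P$, $P\in\R^{b_x}$. These form a linear space, so optimizing over them is
an eigenvalue problem. There are $b_x$ unknowns, but each observation now supplies
$a_x$ equations, and $b_x/a_x\le L_x(\ell)$.

\subsection{Concentration of the Lifted Covariance}

The next theorem turns this count into a sample size.

\begin{theorem}\label{thm:conc}
Let $\mG$ be an $a\times b$ matrix with centered, jointly Gaussian entries such that
$\E\mG^\top\mG\preceq\mI$ and $\E\mG\mG^\top\preceq L\,\mI$, where $L\ge3$. Let
$\mG^{(1)},\dots,\mG^{(n)}$ be independent copies, and let
$p\ge\max\{1,\log(ab)\}$. With probability at least $1-e^{-p}$,
\[
 \Big\|\frac1n\sum_{t=1}^n\mG^{(t)\top}\mG^{(t)}-\E\mG^\top\mG\Big\|
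 \le C\Big(\sqrt{\frac{\Lambda}{n}}+\frac{\Lambda}{n}\Big),\qquad
 \Lambda=\Lambda(L,p)=L\Big(1+\frac{p}{\log L}\Big),
\]
where $C$ is an absolute constant.
\end{theorem}

The proof is in Appendix~\ref{app:conc}. The variance term of the matrix Bernstein
inequality \citep{Tropp2012} has $Lp$ in place of $\Lambda$. For the symmetric lift
$p\asymp\ell\log L$, so $\Lambda\asymp\ell L$ and no logarithm remains. The factor
$p/\log L$ cannot be dropped. Indeed, for $m=1$ and $n<d_1$, identity
\eqref{eq:key} shows that the lifted sample covariance is singular, although
$L\approx d_1/\ell$.

\subsection{Weights for an Arbitrary Covariance}

Fix an $L$-lift $\mM$. For positive semidefinite $\mS$ and $\mT$, define the adjoint
positive maps
\[
 \Phi_\mS(\mZ)=\sum_{s,s'}\mS_{ss'}\mM_s^\top\mZ\mM_{s'},\qquad
 \Phi_\mS^*(\mK)=\sum_{s,s'}\mS_{ss'}\mM_s\mK\mM_{s'}^\top ,
\]
and, when $\Phi_\mT(\mI)\succ0$,
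\[
 \cN_{\mS,\mT}(\mW)=\Phi_\mS^*\big(\Phi_\mT(\mW^{-1})^{-1}\big),\qquad \mW\succ0 .
\]
The map $\cN_{\mS,\mT}$ preserves $\preceq$, is homogeneous of degree one, and
decreases as $\mT$ increases.

Let $X$ have covariance $\mSigma$. Weighting the rows of $\mM(X)$ and whitening its
columns gives $\mG=\mW^{-1/2}\mM(X)\Phi_\mSigma(\mW^{-1})^{-1/2}$, for which
\[
 \E\mG^\top\mG=\mI,\qquad
 \E\mG\mG^\top=\mW^{-1/2}\cN_{\mSigma,\mSigma}(\mW)\mW^{-1/2}.
\]
The norm of the second matrix sets the sample size in Theorem~\ref{thm:conc}.
Without weights it can be of order $D$. For example, let $\mSigma$ be the $m$-fold
Kronecker power of $\operatorname{diag}(\mI_{d/2},\ell^{-1}\mI_{d/2})$. In a row
that involves only the coordinates of small variance, the diagonal entry of
$\cN_{\mSigma,\mSigma}(\mI)$ is at least $(d/4)^m$.

Row weights do no harm to a rank-one variate, since in \eqref{eq:key} they change
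only the vector that multiplies $U^\top X$. We may therefore choose them freely, and
a good choice always exists.

\begin{proposition}\label{prop:exist}
Let $\mM$ be an $L$-lift with $a$ rows, and let $\mSigma$ have condition number at
most $\kappa\ge e$. Put $\Delta=\log\kappa\cdot\log(2a\log\kappa)$. There is a matrix
$\mW_*$ such that
\[
 \mI\preceq\mW_*\preceq e^{\Delta}\mI,\qquad
 \cN_{\mSigma,\mSigma}(\mW_*)\preceq2eL\,\mW_* .
\]
\end{proposition}

The proof is in Appendix~\ref{app:exist}. The weight $\mW_*$ depends on $\mSigma$,
which cannot be estimated in relative error from fewer than $D$ observations.
Algorithm~\ref{alg:weights} finds a substitute. Each of its rounds uses a fresh
batch to halve a bound on the distance from a good weight.

\begin{algorithm}[t]
\caption{Learning the weights}\label{alg:weights}
\KwIn{an $L$-lift $\mM$, observations of $X$, and $\kappa$}
Set $R=\max\{1,\lceil\log_2\Delta\rceil\}$, $\eta=R^{-3}$, and $\mW_0=\mI$\;
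Let $\mS_0$ be the sample second-moment matrix of the first half of the data, and
$\mS_1,\dots,\mS_R$ those of $R$ equal batches from the second half\;
Define $F_\mS(\mW)=\mW+L^{-1}\cN_{\mS,\,\mS_0+\eta\mS}(\mW)$\;
\For{$i=0,\dots,R-1$}{
Set $\Delta_i=2^{R-i}$, $c_i=12e^{8i/R}$, and $\tau=4/(R\Delta_i)$\;
Define $\cT_\mS(\mW)=\mW_i^{1/2}\big(c_i^{-1}\mW_i^{-1/2}F_\mS(\mW)\mW_i^{-1/2}\big)^{1/(1+\tau)}\mW_i^{1/2}$\;
Obtain $\mW_{i+1}$ from $\mW_i$ by $\lceil\log(12R)/\log(1+\tau)\rceil$ applications of $\cT_{\mS_{i+1}}$\;
}
\KwOut{$\hat\mW=\mW_R$ and $\mS_0$}
\end{algorithm}

\begin{theorem}\label{thm:learn}
In the setting of Proposition~\ref{prop:exist}, let $X\sim N(0,\mSigma)$, $L\ge3$, and
$p\ge\log(abL)$. If Algorithm~\ref{alg:weights} receives at least
$C(Lp/\log L+R^7p)$ observations, then with probability at least $1-e^{-p}$,
\[
 \cN_{\mSigma,\,\mSigma+\mS_0}(\hat\mW)\preceq C_0L\,\hat\mW ,
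\]
where $C$ and $C_0$ are absolute constants.
\end{theorem}

The proof is in Appendix~\ref{app:learn}. The bound involves $\mSigma+\mS_0$ rather
than $\mSigma$. We account for this with a small penalty in the final step.

\subsection{Global Analysis}

Given weights $\hat\mW_x$ and $\hat\mW_y$, form two matrices with the same $a_xa_y$
rows,
\[
 \mX=\hat\mW_x^{-1/2}\mM_x(X)\otimes\mI_{a_y},\qquad
 \mY=\mI_{a_x}\otimes\hat\mW_y^{-1/2}\mM_y(Y),
\]
and define two quadratic forms in $Z=(P,Q)$,
\begin{equation}\label{eq:forms}
 v(Z)=\E\big(\|\mX P\|^2+\|\mY Q\|^2\big),\qquad
 \chi(Z)=2\E\langle\mX P,\mY Q\rangle .
\end{equation}
The expectation is over a new observation, with the weights held fixed.
Algorithm~\ref{alg:main} gives the full procedure. If a required inverse does not
exist, it returns an arbitrary pair.

\begin{algorithm}[t]
\caption{Lifted TCCA}\label{alg:main}
\KwIn{$n$ observations in four equal parts, a level $\ell$, $\epsilon$, and $\kappa$}
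Set $L=L_x(\ell)+L_y(\ell)$ and $\zeta=\epsilon/14$\;
Run Algorithm~\ref{alg:weights} on parts 1 and 2 of each view to get $\hat\mW_x$ and $\hat\mW_y$\;
Let $v_0$ be the sample version of $v$ on part 1, and let $\hat v,\hat\chi$ be the sample versions of $v,\chi$ on part 3\;
Find $\hat Z=(\hat P,\hat Q)$ maximizing $(\hat\chi-\zeta v_0)/(\hat v+\zeta v_0)$\;
For each row $i$, define $(U_{(i)},V_{(i)})$ by $(\mX\hat P)_i=U_{(i)}^\top X$ and $(\mY\hat Q)_i=V_{(i)}^\top Y$\;
Discard pairs with a zero member, and add the two pairs $(e_1,\pm e_1)$\;
\KwOut{the pair $(\hat U,\hat V)$ with the largest sample correlation on part 4}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds. Let $1\le\ell\le d$, $0<\epsilon<1$,
$L=L_x(\ell)+L_y(\ell)$, and $\omega=1+\log(\ell\log L)+\log\log\kappa$. If
\begin{equation}\label{eq:n}
 n\ge C\Big(\frac{N(\ell)}{\epsilon^2}+\ell\,\omega^7\log L\Big),
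\end{equation}
then with probability at least $1-L^{-\ell}$ the output of Algorithm~\ref{alg:main}
satisfies
\[
 \rho(\hat U,\hat V)\ge\rho_*-\epsilon .
\]
The algorithm uses at most $nL^{C\ell}(1+\log\kappa)^C$ arithmetic operations and
symmetric eigendecompositions of size at most $L^{C\ell}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Suppose that all sides equal $d$, that
$m\ge2$, and that $\log\kappa\le d^{O(1)}$. The first term of \eqref{eq:n} then
dominates for all $\ell\le d/\log^8d$. For fixed $\epsilon$, the theorem has the
following consequences.
\begin{itemize}
\item For every fixed $\alpha>0$ and all large $d$, $n=\alpha d^m$ observations suffice
in polynomial time.
\item For $0<\beta<1$, $n\asymp d^{m-(m-1)\beta}$ observations suffice in time
$\exp(O(d^\beta\log d))$.
\item At $\ell=d$, the sample size equals the number of parameters up to logarithmic
factors.
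\end{itemize}

\section{Computational Limits}\label{sec:limits}

\subsection{Low-degree Lower Bounds}

Let $\mathbb{Q}$ be the law of $n$ observations when $(X,Y)$ is standard Gaussian, and
let $\mathbb{P}$ be their law when the covariance is drawn from a prior. An algorithm
with the guarantee of Theorem~\ref{thm:main} can tell $\rho_*=0$ from
$\rho_*\ge2\epsilon$, by checking its output on $O(\epsilon^{-2})$ more observations.
The ability of polynomials of degree $\ell$ to do the same is measured by
\[
 \Adv_\ell=\sup_{\deg f\le\ell}\frac{\E_{\mathbb{P}}f-\E_{\mathbb{Q}}f}{\sqrt{\Var_{\mathbb{Q}}f}},
\]
where the supremum is over nonconstant polynomials in the data.

\begin{theorem}\label{thm:lower}
Let $2\le\ell\le n$ and $0<\delta<1$.
\begin{enumerate}
\item[(a)] Suppose that $\cX$ and $\cY$ have the same shape, and let $0<\rho<1$. There is
a prior with $\mSigma_{XX}=\mSigma_{YY}=\mI$ and $\rho_*=\rho$ such that
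$\Adv_\ell^2\le\delta$ whenever $n\le c\,\delta N(\ell)/\rho^2$.
\item[(b)] For any two shapes, there is a prior with $\rho_*\ge1/2$ and joint condition
number at most $5\max\{D,D'\}$ such that $\Adv_\ell^2\le\delta$ whenever
$n\le c\,\delta N(\ell)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (a) matches the leading term of
\eqref{eq:n} in the dimensions, the level and the accuracy. Part (b) shows that, for
a general covariance, the larger view determines the sample size even if the other
view is a scalar.

Theorem~\ref{thm:lower} is an unconditional statement about polynomials. Reading it
as a bound for all algorithms relies on the low-degree heuristic, which associates
degree $\ell$ with running time exponential in $\ell$ up to logarithmic factors
\citep{Kunisky2019}. Under that heuristic, rank-one structure saves at most a
polylogarithmic factor over vectorized CCA in polynomial time, while
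Theorem~\ref{thm:main} shows that it saves any constant factor.

\subsection{Rank-one Output}

The loadings returned by Algorithm~\ref{alg:main} need not have rank one. This cannot
be avoided, even with many observations. The argument is a quantitative form of the
hardness of finding a rank-one matrix in a subspace \citep{Buss1999}.

\begin{proposition}\label{prop:np}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm with polynomial time and sample
size returns, with probability at least $2/3$, a rank-one pair with
$\rho(\hat U,\hat V)\ge\rho_*-1/2$ for all distributions satisfying
Assumption~\ref{ass} with $m=2$ and $\kappa\le d^{O(1)}$.
\end{proposition}

The proof is in Appendix~\ref{app:np}.

\section{Practical considerations}\label{sec:practical}

The three results of this section are proved in Appendix~\ref{app:cor}.

\subsection{Singular Covariances and Loadings of Higher Rank}\label{sec:rank}

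A loading of higher rank is a rank-one loading for a larger tensor with repeated
entries. Since Theorem~\ref{thm:main} allows nearly singular covariances, it applies
to this tensor after a little noise is added. Let $\rho_{r,K}$ be the supremum of
$\rho(U,V)$ over loadings
\[
 U=\sum_{i=1}^rU_{1i}\otimes\dots\otimes U_{mi},\qquad
 \Var(U^\top X)=1,\qquad \prod_{j=1}^m\sum_{i=1}^r\|U_{ji}\|^2\le K,
\]
and loadings $V$ of the same kind.

\begin{corollary}\label{cor:rank}
Let $(X,Y)$ be centered Gaussian with $\mSigma_{XX}\preceq\mI$ and
$\mSigma_{YY}\preceq\mI$, possibly singular, and suppose that $\rho_{r,K}>2\epsilon$. A
pair with correlation at least $\rho_{r,K}-2\epsilon$ can be found with the sample
size, time and probability of Theorem~\ref{thm:main}, evaluated at sides $rd_j$,
$rd_j'$ and $\kappa=e+rK/\epsilon$.
\end{corollary}

The norm bound $K$ affects the sample size only through $\log\log\kappa$.

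\subsection{Recovering the Canonical Variates}

Under the probabilistic model of \citet{Chen2019}, the leading pair of vectorized CCA
has rank one. In such cases a nearly optimal correlation identifies the variates.

\begin{corollary}\label{cor:angle}
Suppose that the leading pair $(U_*,V_*)$ of vectorized CCA has rank one and that the
second canonical correlation is $\rho_2<\rho_*$. Every pair with
$\rho(\hat U,\hat V)\ge\rho_*-\epsilon$ satisfies
\[
 \big[1-\corr^2(\hat U^\top X,U_*^\top X)\big]+\big[1-\corr^2(\hat V^\top Y,V_*^\top Y)\big]
 \le\frac{2\epsilon}{\rho_*-\rho_2}.
\]
\end{corollary}

The two terms are squared sines in the covariance inner products. This is the error
measure of the local analysis of \citet{Chen2019}, here bounded with no condition on an
initial point.

\subsection{Tensor Regression}

For a scalar response, the same construction gives a multiplicative guarantee.

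\begin{corollary}\label{cor:reg}
Let $Y$ be a scalar, and let $(X,Y)$ be centered Gaussian with joint condition number at
most $\kappa$. With the sample size, time and probability of Theorem~\ref{thm:main},
one can compute $\hat U$ such that
\[
 \E(Y-\hat U^\top X)^2\le(1+\epsilon)\min_{U=U_1\otimes\dots\otimes U_m}\E(Y-U^\top X)^2 .
\]
\end{corollary}

\section{Conclusion}

For Gaussian data, the global optimum of TCCA can be matched without a covariance model
or an initial point. The cost in observations and time agrees with the low-degree lower
bound for spherical data, so an unknown and badly conditioned covariance costs almost
nothing when the two views have the same shape.

Our results are theoretical. We have not optimized the constants or run numerical
studies, and the lifted matrices grow quickly with $\ell$. The proof of
Theorem~\ref{thm:conc} uses Gaussianity in an essential way. It would be useful to
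extend it to other distributions, and to extract several canonical components by the
same method.

\begin{thebibliography}{99}\small

\bibitem[Bandeira et al.(2020)]{Bandeira2020}
A.~S. Bandeira, D.~Kunisky, and A.~S. Wein. Computational hardness of certifying bounds on constrained PCA problems. In \emph{ITCS}, 2020.

\bibitem[Bandeira et al.(2026a)]{Bandeira2026a}
A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti, and R.~Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026a.

\bibitem[Bandeira et al.(2026b)]{Bandeira2026b}
A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti, and R.~Wang. Convergence of Kikuchi matrices to $\Gamma$-independent and $q$-Gaussian limits. arXiv:2610.02008, 2026b.

\bibitem[Barak and Moitra(2016)]{Barak2016}
B.~Barak and A.~Moitra. Noisy tensor completion via the sum-of-squares hierarchy. In \emph{COLT}, 2016.

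\bibitem[Buhai et al.(2024)]{Buhai2024}
R.-D. Buhai, J.~Ding, and S.~Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103, 2024.

\bibitem[Buss et al.(1999)]{Buss1999}
J.~F. Buss, G.~S. Frandsen, and J.~O. Shallit. The computational complexity of some problems of linear algebra. \emph{J. Comput. Syst. Sci.}, 58, 1999.

\bibitem[Chen et al.(2019)]{Chen2019}
Y.-L. Chen, M.~Kolar, and R.~S. Tsay. Tensor canonical correlation analysis with convergence and statistical guarantees. arXiv:1906.05358, 2019.

\bibitem[Cohen and Peng(2015)]{Cohen2015}
M.~B. Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. In \emph{STOC}, 2015.

\bibitem[Doherty et al.(2004)]{Doherty2004}
A.~C. Doherty, P.~A. Parrilo, and F.~M. Spedalieri. Complete family of separability criteria. \emph{Phys. Rev. A}, 69, 2004.

\bibitem[Du et al.(2026)]{Du2026}
H.~Du, H.~Hu, and S.~Lepsveridze. Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364, 2026.

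\bibitem[Forster(2002)]{Forster2002}
J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. Syst. Sci.}, 65, 2002.

\bibitem[Foster and Risteski(2019)]{Foster2019}
D.~J. Foster and A.~Risteski. Sum-of-squares meets square loss: Fast rates for agnostic tensor completion. arXiv:1905.13283, 2019.

\bibitem[Gao et al.(2019)]{Gao2019}
C.~Gao, D.~Garber, N.~Srebro, J.~Wang, and W.~Wang. Stochastic canonical correlation analysis. \emph{J. Mach. Learn. Res.}, 20, 2019.

\bibitem[Girka et al.(2023)]{Girka2023}
F.~Girka, A.~Gloaguen, L.~Le~Brusquet, V.~Zujovic, and A.~Tenenhaus. Tensor generalized canonical correlation analysis. arXiv:2302.05277, 2023.

\bibitem[Gurvits(2004)]{Gurvits2004}
L.~Gurvits. Classical complexity and quantum entanglement. \emph{J. Comput. Syst. Sci.}, 69, 2004.

\bibitem[Hastings(2020)]{Hastings2020}
M.~B. Hastings. Classical and quantum algorithms for tensor principal component analysis. \emph{Quantum}, 4, 2020.

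\bibitem[Hotelling(1936)]{Hotelling1936}
H.~Hotelling. Relations between two sets of variates. \emph{Biometrika}, 28, 1936.

\bibitem[Hsieh et al.(2023)]{Hsieh2023}
J.-T. Hsieh, P.~K. Kothari, and S.~Mohanty. A simple and sharper proof of the hypergraph Moore bound. In \emph{SODA}, 2023.

\bibitem[Johnston et al.(2023)]{Johnston2023}
N.~Johnston, B.~Lovitz, and A.~Vijayaraghavan. Computing linear sections of varieties: Quantum entanglement, tensor decompositions and beyond. arXiv:2212.03851, 2023.

\bibitem[Kelner et al.(2024)]{Kelner2024}
J.~Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409, 2024.

\bibitem[Kothari and Xu(2025)]{Kothari2025}
P.~K. Kothari and J.~Xu. Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices. arXiv:2510.03061, 2025.

\bibitem[Kunisky et al.(2019)]{Kunisky2019}
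D.~Kunisky, A.~S. Wein, and A.~S. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

\bibitem[Lee and Choi(2007)]{Lee2007}
S.~H. Lee and S.~Choi. Two-dimensional canonical correlation analysis. \emph{IEEE Signal Process. Lett.}, 14, 2007.

\bibitem[Min et al.(2019)]{Min2019}
E.~J. Min, E.~C. Chi, and H.~Zhou. Tensor canonical correlation analysis. \emph{Stat}, 8, 2019.

\bibitem[Schaefer(1978)]{Schaefer1978}
T.~J. Schaefer. The complexity of satisfiability problems. In \emph{STOC}, 1978.

\bibitem[Thompson(1963)]{Thompson1963}
A.~C. Thompson. On certain contraction mappings in a partially ordered vector space. \emph{Proc. Amer. Math. Soc.}, 14, 1963.

\bibitem[Tong et al.(2021)]{Tong2021}
T.~Tong, C.~Ma, A.~Prater-Bennette, E.~Tripp, and Y.~Chi. Scaling and scalability: Provable nonconvex low-rank tensor estimation from incomplete measurements. arXiv:2104.14526, 2021.

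\bibitem[Tropp(2012)]{Tropp2012}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.

\bibitem[Wein et al.(2019)]{Wein2019}
A.~S. Wein, A.~El~Alaoui, and C.~Moore. The Kikuchi hierarchy and tensor PCA. In \emph{FOCS}, 2019.

\end{thebibliography}

\appendix

\section{Technical Proofs}

\subsection{Proof of Theorem~\ref{thm:conc}}\label{app:conc}

Write $\mG^{(t)}=\sum_{s=1}^hg_{st}\mG_s$, with independent standard Gaussian variables
$g_{st}$. Then $\mH:=\sum_s\mG_s^\top\mG_s\preceq\mI$ and
$\sum_s\mG_s\mG_s^\top\preceq L\mI$. Let $q$ be an even integer with $2p\le q\le2p+2$.
Let $\cP_q$ be the space of polynomials in the $g_{st}$ of degree at most $q$, with the
Gaussian $L^2$ inner product.

Let $\partial_{st}$ be the partial derivative in $g_{st}$, and let $\partial_{st}^*$ be its
adjoint. We use three standard facts about Hermite polynomials.
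\begin{itemize}
\item Multiplication by $g_{st}$ equals $\partial_{st}+\partial_{st}^*$.
\item We have $\partial_{st}\partial_{s't'}^*=\delta_{ss'}\delta_{tt'}+\partial_{s't'}^*\partial_{st}$.
\item The Hermite polynomials of degree $j$ span a space isometric to the symmetric
tensors in $(\R^h\otimes\R^n)^{\otimes j}$. On it, $\partial_{s't'}^*\partial_{st}$ acts as
$\sum_{\nu=1}^j(\mE_{s's}\otimes\mE_{t't})^{(\nu)}$, where the superscript indicates the
tensor factor.
\end{itemize}
Stack the $\mG^{(t)}$ into an $na\times b$ matrix. Multiplication of an $\R^b$-valued
polynomial by this matrix is the operator $\mC+\mD$, where
\[
 \mC=\sum_{s,t}e_t\otimes\mG_s\otimes\partial_{st}^*,\qquad
 \mD=\sum_{s,t}e_t\otimes\mG_s\otimes\partial_{st}.
\]

\paragraph{The operator $\mC$.}
The commutation relation gives
\[
 \mC^*\mC=n\mH\otimes\mI+\sum_{s,s',t}\mG_s^\top\mG_{s'}\otimes\partial_{s't}^*\partial_{st}.
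\]
In degree $j$, the last sum is the restriction of a sum of $j$ operators, each with the
same norm as $\sum_{s,s'}\mG_s^\top\mG_{s'}\otimes\mE_{s's}$. This norm is at most one,
because for any vectors $A_s,B_s\in\R^b$,
\[
 \Big|\sum_{s,s'}\langle\mG_sA_{s'},\mG_{s'}B_s\rangle\Big|^2
 \le\sum_{s,s'}\|\mG_sA_{s'}\|^2\sum_{s,s'}\|\mG_{s'}B_s\|^2
 \le\sum_s\|A_s\|^2\sum_s\|B_s\|^2 .
\]
Hence, on $\R^b\otimes\cP_q$,
\begin{equation}\label{eq:C}
 \|\mC^*\mC-n\mH\otimes\mI\|\le q,\qquad\|\mC\|^2\le n+q .
\end{equation}

\paragraph{The operator $\mD$.}
In the same way, $\mD\mD^*$ preserves each degree $j$. There it is the restriction of
\[
 \mI_n\otimes\sum_s\mG_s\mG_s^\top\otimes\mI+\sum_{\nu=1}^j\mF_\nu\otimes\mQ_\nu,\qquad
 \mQ_\nu=\sum_{s,s'}\mG_s\mG_{s'}^\top\otimes\mE_{s's}^{(\nu)} .
\]
Here $\mF_\nu=\sum_{t,t'}\mE_{tt'}\otimes\mE_{t't}^{(\nu)}$ exchanges two copies of $\R^n$,
so it is orthogonal. The sum over $\nu$ is a symmetric matrix.

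For a word $w\in\{1,\dots,j\}^q$, let $k(w)$ be its number of distinct letters. Expanding
the $q$th power and applying Lemma~\ref{lem:word}, we get
\[
 \Big\|\sum_{\nu=1}^j\mF_\nu\otimes\mQ_\nu\Big\|^q\le aL^q\sum_wL^{-k(w)}
 =aL^q\,\E\xi^q,
\]
where $\xi$ is a sum of $j$ independent Bernoulli variables with mean $1/L$. We have
$\xi^q\le(q/(e\log L))^qL^\xi$ and $\E L^\xi\le2^j$. Since $a\le e^q$, the norm is at most
$2Lq/\log L$ for all $j\le q$. Therefore, on $\R^b\otimes\cP_q$,
\begin{equation}\label{eq:D}
 \|\mD\|^2\le\Lambda_0:=L(1+2q/\log L).
\end{equation}

\paragraph{Moments.}
Let $\mXi=\sum_t\mG^{(t)\top}\mG^{(t)}-n\mH$. Multiplication by $\mXi$ is the operator
$(\mC+\mD)^*(\mC+\mD)-n\mH\otimes\mI$. By \eqref{eq:C} and \eqref{eq:D}, its compression to
$\R^b\otimes\cP_q$ has norm at most
\[
 K=q+2\sqrt{(n+q)\Lambda_0}+\Lambda_0\le C(\sqrt{n\Lambda}+\Lambda),
\]
where we used $q\le\Lambda_0\le C\Lambda$. Each multiplication by $\mXi$ raises the degree by
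at most two. Starting from a constant vector $e_i$, the first $q/2$ multiplications
therefore stay in $\R^b\otimes\cP_q$, and $\E\|\mXi^{q/2}e_i\|^2\le K^q$. Summing over $i$
gives $\E\tr\mXi^q\le bK^q$. By Markov's inequality, $\|\mXi\|>eK$ has probability at most
$be^{-q}\le e^{-p}$. \qed

\subsection{Proof of Proposition~\ref{prop:exist}}\label{app:exist}

The map $\cN=\cN_{\mSigma,\mSigma}$ is unchanged when $\mSigma$ is rescaled, so assume that
$\mI\preceq\mSigma\preceq\kappa\mI$. Then
$\Phi_\mI(\mZ)\preceq\Phi_\mSigma(\mZ)\preceq\kappa\Phi_\mI(\mZ)$ for $\mZ\succeq0$. Let
$\gamma=1/\log\kappa\in(0,1]$. We first show that
\begin{equation}\label{eq:schatten}
 \tr\cN(\mW)^\gamma\le(eL)^\gamma\tr\mW^\gamma\qquad\text{for all }\mW\succ0 .
\end{equation}

Put $\mH=\Phi_\mSigma(\mW^{-1})$ and $\mN=\cN(\mW)=\Phi_\mSigma^*(\mH^{-1})$. The positive map
\[
 \Theta(\mZ)=\mH^{-1/2}\Phi_\mSigma(\mW^{-1/2}\mZ\mW^{-1/2})\mH^{-1/2}
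\]
satisfies $\Theta(\mI)=\mI$ and
$\Theta(\mW)\preceq\kappa\mH^{-1}\preceq\kappa\,\Phi_\mI(\mW^{-1})^{-1}$. Apply
\eqref{eq:jensen} first to $\Theta$ with $f(x)=-x^\gamma$, and then to $\Phi_\mI$ with
$f(x)=x^{-\gamma}$. This gives
\[
 \tr(\mN\mW^{\gamma-1})=\tr\Theta(\mW^\gamma)\le\tr\Theta(\mW)^\gamma
 \le\kappa^\gamma\tr\Phi_\mI(\mW^{-1})^{-\gamma}
 \le e\tr\Phi_\mI(\mW^\gamma)\le eL\tr\mW^\gamma .
\]
The last step uses $\Phi_\mI^*(\mI)\preceq L\mI$. In an eigenbasis of $\mW$ with eigenvalues
$w_i$, concavity and H\"older's inequality give
\[
 \tr\mN^\gamma\le\sum_i\mN_{ii}^\gamma
 =\sum_i(\mN_{ii}w_i^{\gamma-1})^\gamma(w_i^\gamma)^{1-\gamma}
 \le\big(\tr\mN\mW^{\gamma-1}\big)^\gamma\big(\tr\mW^\gamma\big)^{1-\gamma}.
\]
The two displays prove \eqref{eq:schatten}.

Now set $\mW^{(0)}=\mI$ and $\mW^{(r+1)}=\mI+\cN(\mW^{(r)})/(2eL)$. The sequence increases,
because $\cN$ preserves order. By \eqref{eq:schatten} and $(1+x)^\gamma\le1+x^\gamma$,
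\[
 \tr(\mW^{(r+1)})^\gamma\le a+2^{-\gamma}\tr(\mW^{(r)})^\gamma .
\]
Thus $\tr(\mW^{(r)})^\gamma\le a/(1-2^{-\gamma})\le2a/\gamma$ for all $r$, and
$\mW^{(r)}\preceq(2a/\gamma)^{1/\gamma}\mI=e^\Delta\mI$. The limit $\mW_*$ satisfies
$\mW_*=\mI+\cN(\mW_*)/(2eL)$, which gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:learn}}\label{app:learn}

We apply Theorem~\ref{thm:conc} at most $2R+1$ times, always with $p'=p+\log(4R)$. The
total probability of failure is then at most $e^{-p}$. Put $\bar c=c_R=12e^8$.

\paragraph{The first half of the data.}
Apply Theorem~\ref{thm:conc} to $\mW_*^{-1/2}\mM(X)\Phi_\mSigma(\mW_*^{-1})^{-1/2}$. With
$C\Lambda(2eL,p')$ observations, we obtain
$\Phi_{\mS_0}(\mW_*^{-1})\succeq\frac12\Phi_\mSigma(\mW_*^{-1})$. From now on we condition on
such an $\mS_0$. Then $\Phi_{\mS_0}(\mI)\succ0$. So every $F_\mS$ is well defined, preserves
order, and is homogeneous of degree one. Moreover,
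\begin{equation}\label{eq:start}
 F_\mSigma(\mW_*)\preceq(1+4e)\mW_*\preceq c_0\mW_* .
\end{equation}

\paragraph{Concentration at one weight.}
Let $\mW$ be independent of batch $i$ and satisfy $F_\mSigma(\mW)\preceq\bar c\,\mW$. We claim
that, outside two failure events,
\begin{equation}\label{eq:point}
 \dist\big(F_{\mS_i}(\mW),F_\mSigma(\mW)\big)\le1/R .
\end{equation}
Let $\mH=\Phi_{\mS_0+\eta\mSigma}(\mW^{-1})$ and $\mG=\sqrt\eta\,\mW^{-1/2}\mM(X)\mH^{-1/2}$. Then
$\E\mG^\top\mG\preceq\mI$ and $\E\mG\mG^\top\preceq\bar c\eta L\,\mI$. Theorem~\ref{thm:conc}
applies to $\mG$ with parameter $L_1=\max\{3,\bar c\eta L\}$, and to
$(\bar c\eta L)^{-1/2}\mG^\top$ with parameter $L_2=3R^3$. With a batch of size
$CR^2(\Lambda(L_1,p')+\Lambda(L_2,p'))$, the two applications give
\[
 \pm\big(\Phi_{\mS_0+\eta\mS_i}(\mW^{-1})-\mH\big)\preceq\frac{\mH}{4R},\qquad
 \pm L^{-1}\big(\Phi^*_{\mS_i}-\Phi^*_\mSigma\big)(\mH^{-1})\preceq\frac{\mW}{4R}.
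\]
Consider the matrix $\mW+L^{-1}\Phi_{\mS_i}^*(\mH^{-1})$. By the first inequality, its distance
from $F_{\mS_i}(\mW)$ is at most $-\log(1-1/(4R))\le1/(2R)$. By the second inequality and
$\mW\preceq F_\mSigma(\mW)$, the same bound holds for its distance from $F_\mSigma(\mW)$. This
proves \eqref{eq:point}.

\paragraph{The sample size.}
The number of observations required above is at most
\[
 C\big[\Lambda(2eL,p')+R^3\Lambda(L_1,p')+R^3\Lambda(L_2,p')\big].
\]
The last term is at most $CR^6p'\le CR^7p$. If $L<R^6$, the same bound holds for the other
two terms. If $L\ge R^6$, then $L_1=\bar c\eta L\ge\sqrt L$ and $p'\le Cp$, so these two terms
are at most $CLp/\log L$.

\paragraph{Halving the distance.}
We show by induction that there are matrices $\mW_i^*$, determined by $\mSigma$ and
$\mS_0,\dots,\mS_i$, such that
\begin{equation}\label{eq:induct}
 F_\mSigma(\mW_i^*)\preceq c_i\mW_i^*,\qquad\dist(\mW_i,\mW_i^*)\le\Delta_i .
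\end{equation}
For $i=0$, take $\mW_0^*=\mW_*$ and use \eqref{eq:start} and $\Delta\le2^R$.

Assume \eqref{eq:induct} for some $i<R$. A congruence preserves both the order and the
distance, so we may use coordinates in which $\mW_i=\mI$. Put $t=1/(1+\tau)$. Each map
$\cT_\mS=(F_\mS/c_i)^t$ preserves order and is a $t$-contraction, by
Section~\ref{sec:monotone}. Let $\mW_{i+1}^*$ be the fixed point of $\cT_\mSigma$. It is
independent of $\mS_{i+1}$.

The matrix $\bar\mW=e^{\Delta_i}\mW_i^*$ satisfies $\mI\preceq\bar\mW\preceq e^{2\Delta_i}\mI$ and
$\cT_\mSigma(\bar\mW)\preceq\bar\mW^t\preceq\bar\mW$. Iterating $\cT_\mSigma$ from $\bar\mW$ shows
that $\mW_{i+1}^*\preceq\bar\mW$. Therefore
\[
 \mW_{i+1}^*\preceq F_\mSigma(\mW_{i+1}^*)=c_i(\mW_{i+1}^*)^{1+\tau}
 \preceq c_ie^{2\tau\Delta_i}\mW_{i+1}^*=c_{i+1}\mW_{i+1}^* .
\]
This gives the first part of \eqref{eq:induct} for $i+1$. It also gives
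$\mW_{i+1}^*\succeq c_i^{-1/\tau}\mI$. Since $\log c_i\le11$, we conclude that
$\dist(\mW_i,\mW_{i+1}^*)\le3R\Delta_i$.

Now apply \eqref{eq:point} at the single point $\mW_{i+1}^*$. For every $\mZ\succ0$,
\[
 \dist\big(\cT_{\mS_{i+1}}(\mZ),\mW_{i+1}^*\big)\le t\dist(\mZ,\mW_{i+1}^*)+t/R .
\]
The algorithm performs $k$ iterations with $t^k\le1/(12R)$. Hence
\[
 \dist(\mW_{i+1},\mW_{i+1}^*)\le3R\Delta_it^k+\frac{t}{(1-t)R}
 \le\frac{\Delta_i}{4}+\frac{1}{\tau R}=\Delta_{i+1},
\]
which completes the induction.

At $i=R$ the distance is at most one, so $F_\mSigma(\hat\mW)\preceq e^2\bar c\,\hat\mW$. Since
$\eta\le1$, we obtain
\[
 \cN_{\mSigma,\,\mSigma+\mS_0}(\hat\mW)\preceq\cN_{\mSigma,\,\mS_0+\eta\mSigma}(\hat\mW)
 \preceq e^2\bar c\,L\,\hat\mW .
\]
This is the claim, with $C_0=e^2\bar c$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Since $\ell\le d$, we have $L\ge3$ and $\ell L\le3N(\ell)$. By \eqref{eq:size}, all matrices
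have size at most $L^{C\ell}$, and $R\le C\omega$ for both views. Take $p=C_1\ell\log L$ with
$C_1$ large. Then $Lp/\log L\le CN(\ell)$. Under \eqref{eq:n}, each of the boundedly many
events used below fails with probability at most $e^{-p}$, so the total is at most
$L^{-\ell}$. Algorithm~\ref{alg:weights} performs $O(2^RR\log(12R))$ iterations, which gives
the stated running time.

\paragraph{Uniform approximation.}
Condition on parts 1 and 2, and suppose that Theorem~\ref{thm:learn} has succeeded for both
views. Let $\mH_x=\Phi_{\mSigma_{XX}+\mS_0}(\hat\mW_x^{-1})$, computed for the first view, and
define $\mH_y$ likewise. The matrix of the form $v+v_0$ is
$\mH=\operatorname{diag}(\mH_x\otimes\mI,\ \mI\otimes\mH_y)$. The Gaussian matrices
\[
 \mG_\pm=2^{-1/2}\,[\,\mX,\ \pm\mY\,]\,\mH^{-1/2}
\]
satisfy $\E\mG_\pm^\top\mG_\pm\preceq\mI$, because $v\pm\chi\le2v$. By Theorem~\ref{thm:learn}
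and the block form of $\mH$, they also satisfy $\E\mG_\pm\mG_\pm^\top\preceq C_0L\,\mI$. Apply
Theorem~\ref{thm:conc} to both on part 3, and take the sum and the difference. For all $Z$,
we obtain
\begin{equation}\label{eq:unif}
 |\hat v-v|\le\zeta(v+v_0),\qquad|\hat\chi-\chi|\le\zeta(v+v_0).
\end{equation}
In particular, $\hat v+\zeta v_0\ge(1-\zeta)v$ is positive definite.

\paragraph{The optimal value.}
Suppose first that $\rho_*>12\zeta$. Let $(U_*,V_*)$ be an optimal rank-one pair with unit
variances. Put
\[
 W_x=\hat\mW_x^{-1/2}U_*^{[\ell-1]},\qquad W_y=\hat\mW_y^{-1/2}V_*^{[\ell-1]},\qquad
 Z_*=\big(U_*^{[\ell]}\otimes W_y,\ W_x\otimes V_*^{[\ell]}\big).
\]
By \eqref{eq:key}, the two lifted variates at $Z_*$ are $U_*^\top X$ and $V_*^\top Y$ times the
same nonzero vector $W_x\otimes W_y$. Hence $\chi(Z_*)=\rho_*v(Z_*)$.

The ratio $v_0(Z_*)/v(Z_*)$ is the average of the sample second moments of $U_*^\top X$ and
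$V_*^\top Y$ on part 1. It does not depend on the weights, and it is at most $2$ by a
chi-squared tail bound. By \eqref{eq:unif}, the maximum in Algorithm~\ref{alg:main} is
therefore at least
\[
 \frac{\rho_*-5\zeta}{1+5\zeta}\ge\rho_*-10\zeta>0 .
\]
Using \eqref{eq:unif} again, at the maximizer $\hat Z$ we have
\[
 \chi\ge\hat\chi-\zeta v_0-\zeta v\ge(\rho_*-10\zeta)(\hat v+\zeta v_0)-\zeta v
 \ge(\rho_*-12\zeta)\,v>0 .
\]

\paragraph{Rounding.}
By \eqref{eq:forms}, both $\chi(\hat Z)$ and $v(\hat Z)$ are sums over the rows. Some row $i$
must therefore satisfy
\[
 2\Cov(U_{(i)}^\top X,V_{(i)}^\top Y)\ge(\rho_*-12\zeta)
 \big[\Var(U_{(i)}^\top X)+\Var(V_{(i)}^\top Y)\big]>0 .
\]
Both of its loadings are nonzero, and the inequality of arithmetic and geometric means gives
$\rho(U_{(i)},V_{(i)})\ge\rho_*-12\zeta$. If instead $\rho_*\le12\zeta$, one of the pairs
$(e_1,\pm e_1)$ satisfies the same bound.

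There are at most $a_xa_y+2$ candidates, and they are independent of part 4. The sample
correlation of a fixed Gaussian pair errs by more than $\zeta$ with probability at most
$Ce^{-cn\zeta^2}$. By a union bound, all candidates are evaluated to within $\zeta$. The selected
pair has correlation at least $\rho_*-14\zeta=\rho_*-\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write the joint covariance as $\mI+\mA$, and let $\mA'$ be an independent draw from the prior.
Expanding in orthonormal Hermite polynomials $h_\alpha$ gives
\begin{equation}\label{eq:adv}
 \Adv_\ell^2=\sum_{1\le|\alpha|\le\ell}(\E_{\mathbb{P}}h_\alpha)^2
 =\sum_{i=1}^{\lfloor\ell/2\rfloor}\E\,[z^i]\det(\mI-z\mA\mA')^{-n/2},
\end{equation}
where $[z^i]$ extracts a Taylor coefficient. To justify the second equality, note that the mean
of $h_\alpha$ given $\mA$ is zero for odd $|\alpha|$. For even $|\alpha|$, it is a homogeneous
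polynomial of degree $|\alpha|/2$ in $\mA$. For small $\mA$ and $\mA'$, a Gaussian integral shows
that the inner product of the two likelihood ratios is $\det(\mI-\mA\mA')^{-n/2}$. Comparing
homogeneous parts in Parseval's identity gives \eqref{eq:adv}.

Let $U=\bigotimes_jU_j$, with independent uniform unit vectors $U_j$, and let $U'$ be an
independent copy. Odd moments of $\langle U,U'\rangle$ vanish. For even $k$,
\begin{equation}\label{eq:overlap}
 \E\langle U,U'\rangle^k=\prod_{j=1}^m\prod_{r=0}^{k/2-1}\frac{2r+1}{d_j+2r}
 \le\prod_{j=1}^m\Big(\frac{2k}{d_j+k}\Big)^{k/2}=\Big(\frac{2^m}{L_x(k)}\Big)^{k/2}.
\end{equation}
We also use $kL_x(k)\ge N_x(k)\ge N_x(\ell)$ for $k\le\ell$, and
$\binom{n+i-1}{i}\le(2en/i)^i$ for $i\le n$.

\paragraph{Part (a).}
Let $V$ be an independent copy of $U$. Take identity marginal covariances and
$\mSigma_{XY}=\rho\,UV^\top$. Then $\rho_*=\rho$, and
$\det(\mI-z\mA\mA')=(1-z\rho^2\langle U,U'\rangle\langle V,V'\rangle)^2$. By \eqref{eq:overlap},
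the $i$th term of \eqref{eq:adv} is
\[
 \binom{n+i-1}{i}\rho^{2i}\big(\E\langle U,U'\rangle^i\big)^2
 \le\Big(\frac{Cn\rho^2}{iL_x(i)}\Big)^i\le\Big(\frac{2Cn\rho^2}{N(\ell)}\Big)^i .
\]
Summing the geometric series proves (a).

\paragraph{Part (b).}
By symmetry, assume that $N_x(\ell)\ge N(\ell)/2$. Fix a rank-one unit vector $V$, and set
\[
 \theta=\frac1{5D},\qquad Z=\big(\sqrt{1-\theta}\,U,\ \sqrt\theta\,V\big),\qquad
 \mA=-(1-\theta)ZZ^\top .
\]
The condition number of $\mI+\mA$ is $1/\theta$. We have $\Var(U^\top X)\le2\theta$,
$\Var(V^\top Y)\le1$, and $\Cov(U^\top X,V^\top Y)=-(1-\theta)^{3/2}\theta^{1/2}$. Thus
$\rho_*\ge(1-\theta)^{3/2}/\sqrt2\ge1/2$.

Here $\det(\mI-z\mA\mA')=1-z(1-\theta)^2\langle Z,Z'\rangle^2$, with
$\langle Z,Z'\rangle=(1-\theta)\langle U,U'\rangle+\theta$. Since
$\theta\le D^{-1/2}=(\E\langle U,U'\rangle^2)^{1/2}$, Minkowski's inequality gives
$\E\langle Z,Z'\rangle^{2i}\le4^i\,\E\langle U,U'\rangle^{2i}$. The $i$th term of \eqref{eq:adv}
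is therefore at most
\[
 \binom{n+i-1}{i}\Big(\frac{2^{m+2}}{L_x(2i)}\Big)^i\le\Big(\frac{Cn}{N(\ell)}\Big)^i ,
\]
and (b) follows. \qed

\subsection{Proof of Proposition~\ref{prop:np}}\label{app:np}

It is NP-complete to decide whether there are signs $z_1,\dots,z_{d-1}$ with $z_i+z_j+z_k=-1$
for all triples in a given list \citep{Schaefer1978}. On matrices
$\mU=(u_{ij})_{0\le i,j<d}$, consider the linear forms
\[
 u_{ij}-u_{ji},\qquad u_{ii}-u_{00},\qquad u_{00}+u_{0i}+u_{0j}+u_{0k},
\]
with one form of the last kind for each listed triple. Write them as $\langle\mF_r,\mU\rangle$.
Let $\cY$ be a standard Gaussian $d\times d$ matrix, and let $\cX=\cY+T\sum_rg_r\mF_r$, where the
$g_r$ are independent standard Gaussian variables and $T=Cd^2$. The condition numbers are
polynomial in $d$. If a solution exists, then with $Z=(1,z_1,\dots,z_{d-1})$ the loading
$ZZ^\top$, used for both views, gives $\rho_*=1$.

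Conversely, let $\mU$ have rank one and Frobenius norm one, and suppose that it has correlation
at least $1/2$ with some loading of $\cY$. That correlation is at most
$(1+T^2\sum_r\langle\mF_r,\mU\rangle^2)^{-1/2}$, so every form is at most $2/T$ in absolute
value. Rank one implies $u_{ij}u_{ji}=u_{ii}u_{jj}$, and hence $u_{ij}^2=u_{00}^2+O(1/T)$ for all
$i,j$. Summing over $i,j$ gives $u_{00}^2=d^{-2}+O(1/T)$.

For large $C$, each ratio $u_{0i}/u_{00}$ is then within $0.1$ of a sign $z_i$. These signs satisfy
every equation with error less than one, and therefore exactly. An algorithm as in the statement,
run on simulated observations, would thus find a solution whenever one exists. \qed

\subsection{Proofs of Corollaries~\ref{cor:rank}, \ref{cor:angle} and \ref{cor:reg}}\label{app:cor}

\paragraph{Corollary~\ref{cor:rank}.}
Form the tensor with sides $rd_j$ that has $r$ copies of $\cX$ as its diagonal blocks and zeros
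elsewhere. Add independent $N(0,\epsilon/K)$ noise to every entry, and do the same for $\cY$. The
new covariances have eigenvalues in $[\epsilon/K,\ r+\epsilon/K]$.

Given an admissible $U$, concatenate $U_{j1},\dots,U_{jr}$ in each mode. The resulting rank-one
loading has variate $U^\top X$ plus independent noise of variance at most $\epsilon$. The new
rank-one optimum is therefore at least $\rho_{r,K}/(1+\epsilon)\ge\rho_{r,K}-\epsilon$.
Theorem~\ref{thm:main} returns a pair with correlation at least $\rho_{r,K}-2\epsilon>0$. Summing
the diagonal blocks of each loading removes the noise from its variate. This keeps the covariance
and does not increase the variances. \qed

\paragraph{Corollary~\ref{cor:angle}.}
Let $\alpha$ and $\beta$ be the angles between the estimated and the optimal variates. The
singular value decomposition of the whitened cross-covariance gives
\[
 \rho(\hat U,\hat V)\le\rho_*|\cos\alpha\cos\beta|+\rho_2|\sin\alpha\sin\beta|
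 \le\rho_*-\tfrac12(\rho_*-\rho_2)(\sin^2\alpha+\sin^2\beta).
\]
Rearranging proves the claim. \qed

\paragraph{Corollary~\ref{cor:reg}.}
The map $(X,Y)\mapsto[\,\mM_x(X),\ -Y\mI_{a_x}\,]$ is an $L$-lift. Learn its weight $\hat\mW$ on
parts 1 and 2, and define
\[
 v(P,Q)=\E\big\|\hat\mW^{-1/2}(\mM_x(X)P-YQ)\big\|^2 .
\]
As in Appendix~\ref{app:main}, Theorems~\ref{thm:conc} and \ref{thm:learn} give
$|\hat v-v|\le\zeta(v+v_0)$. Let $(\hat P,\hat Q)$ minimize $\hat v+\zeta v_0$ subject to
$\|\hat\mW^{-1/2}Q\|=1$. This is a generalized eigenvalue problem.

Let $U_*$ attain the minimal rank-one risk $\sigma^2$. By \eqref{eq:key}, a multiple of
$(U_*^{[\ell]},U_*^{[\ell-1]})$ is feasible and has $v=\sigma^2$. If $U_*=0$, take $P=0$ and any
feasible $Q$ instead. At this point $v_0\le2v$, by a chi-squared tail bound. It follows that
$(1-\zeta)\,v(\hat P,\hat Q)\le(1+5\zeta)\sigma^2$.

Let $W=\hat\mW^{-1/2}\hat Q$, which is a unit vector, and define $\hat U$ by
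$\hat U^\top X=W^\top\hat\mW^{-1/2}\mM_x(X)\hat P$. By the Cauchy--Schwarz inequality,
$\E(Y-\hat U^\top X)^2\le v(\hat P,\hat Q)\le(1+\epsilon)\sigma^2$. \qed

\section{Technical Lemma}

The following lemma gains a factor $L$ for each distinct letter of a word, and pays the
dimension $a$ only once.

\begin{lemma}\label{lem:word}
Let $\mG_1,\dots,\mG_h\in\R^{a\times b}$ satisfy $\sum_s\mG_s^\top\mG_s\preceq\mI$ and
$\sum_s\mG_s\mG_s^\top\preceq L\mI$. On $\R^a\otimes(\R^h)^{\otimes j}$, define
$\mQ_\nu=\sum_{s,s'}\mG_s\mG_{s'}^\top\otimes\mE_{s's}^{(\nu)}$. If the word
$(\nu_1,\dots,\nu_q)$ has $k$ distinct letters, then
\[
 \|\mQ_{\nu_1}\cdots\mQ_{\nu_q}\|\le aL^{q-k}.
\]
\end{lemma}

\begin{proof}
Discard the factors $\R^h$ on which no letter acts, and call the product $\mPi$. Then
\[
 \mPi=\sum_{s_1,s_1',\dots,s_q,s_q'}\mG_{s_1}\mG_{s_1'}^\top\cdots\mG_{s_q}\mG_{s_q'}^\top
 \otimes\mE_{s_1's_1}^{(\nu_1)}\cdots\mE_{s_q's_q}^{(\nu_q)} .
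\]
Suppose that a letter occurs at positions $i_1<\dots<i_r$. The product of its matrix units
vanishes unless $s_{i_u}=s_{i_{u+1}}'$ for all $u<r$, and it then equals $\mE_{s_{i_1}'s_{i_r}}$.

View $\mPi$ as an $a\times a$ array of operators on $(\R^h)^{\otimes k}$, and let $\mPi^\Gamma$ be
obtained by transposing each of these operators. Each has norm at most $\|\mPi^\Gamma\|$, so
$\|\mPi\|\le a\|\mPi^\Gamma\|$. In $\mPi^\Gamma$, the letter above contributes
$\mE_{s_{i_r}s_{i_1}'}$. Its input index is now $s_{i_1}'$ and its output index is $s_{i_r}$.

Define two maps by
\[
 \mJ Z=\sum_s\mG_sZ\otimes e_s\quad(Z\in\R^b),\qquad
 \mK Z=\sum_s\mG_s^\top Z\otimes e_s\quad(Z\in\R^a).
\]
They satisfy $\|\mJ\|\le1$ and $\|\mK\|\le\sqrt L$. Each creates a tensor factor $\R^h$, and its
adjoint contracts one. Reading the positions from $q$ down to $1$ writes $\mPi^\Gamma$ as a
composition of $2q$ such maps, tensored with identities. At position $i$ we apply the following
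two maps in turn.
\begin{itemize}
\item The factor $\mG_{s_i'}^\top$ acts as $\mJ^\top$ on the input factor of the letter $\nu_i$ if $i$
is the leftmost occurrence of that letter. Otherwise it acts as $\mK$ and creates a temporary
factor.
\item The factor $\mG_{s_i}$ acts as $\mJ$ and creates the output factor of $\nu_i$ if $i$ is the
rightmost occurrence. Otherwise it acts as $\mK^\top$ on the temporary factor created at the next
occurrence of $\nu_i$ to the right.
\end{itemize}
The temporary factors enforce exactly the equalities $s_{i_u}=s_{i_{u+1}}'$. The maps $\mK$ and
$\mK^\top$ each occur $q-k$ times, so $\|\mPi^\Gamma\|\le L^{q-k}$.
\end{proof}

\end{document}
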